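# Adaptive allocation of simulation experiments for high-confidence sets in discrete stochastic optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget of $n$ normal observations is spread over a fixed number of alternatives, and a level $1-\delta$ confidence set for the minimizer is reported. Let $u_0$ be the smallest expected number of non-optimal points in the set under a fixed allocation chosen with knowledge of the means. We give an adaptive rule for which this expectation is at most $\delta^{-o(1)}(u_0+\delta)$ as $n\to\infty$ and $\delta\to0$, uniformly in the means and variances. The variances may be unknown if $\log(1/\delta)=o(n)$.

More holds for known variances, exponentially small $\delta$ and at least three alternatives. No rule can dispense with the additive term $\delta$. Whenever the exponential rate of $u_0$ lies strictly between zero and that of $\delta$, our rule has a strictly better rate than every fixed allocation.

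**Key words:** Discrete Stochastic Optimization, Subset Selection, Adaptive Sampling, Large Deviations.

## 1 Introduction

A decision is to be picked from $S=\{1,\dots,k\}$, $k\ge2$, so as to solve

$$\left\|\ \text{Minimize } F_i \text{ over } i\in S.\right.\tag{1}$$

The vector $F$ is accessible only by simulation. Runs are independent, and a run at $i$ returns an $N(F_i,\sigma_i^2)$ variable, $\sigma_i>0$. A procedure makes at most $n$ runs, $m_i$ of them at $i$. Its allocation is *fixed* if the $m_i$ are chosen in advance, and *adaptive* if each run may depend on the earlier outcomes.

The procedure reports a confidence set $\hat S$ in the sense of Gupta (1965):

$$\mathbf P_F\{i\in\hat S\}\ge1-\delta\quad\text{for every }F\in\mathbf R^k\text{ and every minimizer }i\text{ of }F.\tag{2}$$

Performance is assessed at vectors $F$ with a unique minimizer $i^*$. The goal is

$$\left\|\begin{array}{l}\text{Minimize } u^{(n)}(F):=\mathbf E_F\,|\hat S\setminus\{i^*\}|\\ \text{subject to (2) and }\sum_i m_i\le n.\end{array}\right.\tag{3}$$

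We call $\lim-\frac2n\log u^{(n)}$ the *rate* of $u^{(n)}$. Attaching positive costs to the non-optimal points does not change it.

Futschik and Pflug (1996) showed that, for fixed $\delta$, fixed proportions $\alpha$ lead to a rate $\gamma(\alpha,F)$, both for (3) and for the cost of selecting a single point. Write $\gamma^*(F)$ for the maximum over $\alpha$. Their main result, Theorem 2, states that the proportions generated by a plug-in rule asymptotically maximize a smoothed version of $\gamma$. Later rules, such as that of Chen and Ryzhov (2023), converge to the exact maximizer, which was characterized by Glynn and Juneja (2004).

Convergence of the proportions does not imply the optimal rate. Wu and Zhou (2018) found that the probability of a wrong selection decays subexponentially for several plug-in rules. Li and Wan (2026) proved this, with unknown variances, for every consistent rule that tracks the optimal proportions everywhere. They also gave modified rules that beat equal allocation. Goldberger (2026), extending Carpentier and Locatelli (2016) and Degenne (2023), showed that for equal variances and $k\ge3$ every selection rule loses a factor of at least $1+\frac18\log k$ against $\gamma^*$ at some $F$.

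Work on sequential stopping is closer to our subject. Garivier and Kaufmann (2016) identified $2\log(1/\delta)/\gamma^*$ as the asymptotically optimal expected sample size. Balagopalan et al. (2025) obtained exponential tails for the sample size, with exponents determined up to logarithmic factors. Fixed budgets with an inconclusive answer were studied by Kartik, Nayyar and Mitra (2019) for finitely many hypotheses, and by Huang, Hou and Tan (2026) under a prior. We know of no result in which an adaptive rule for $k\ge3$ attains the rate of the best fixed allocation in (3).

We show that this is possible at high confidence. Let $u_0^{(n)}(F)$ be the infimum in (3) over all fixed allocations and all sets obeying (2), where both may be tailored to $F$ and $\sigma$. For fixed $k$, the rule of Section 4 satisfies

$$u^{(n)}(F)\le\delta^{-o(1)}\big(u_0^{(n)}(F)+\delta\big)\qquad(n\to\infty,\ \delta\to0),\tag{4}$$

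uniformly in $F$ and $\sigma$. The variances must be known unless $\log(1/\delta)=o(n)$. On the logarithmic scale, ignorance of $F$ thus costs nothing until the expected number of superfluous points has fallen to the error level $\delta$.

For known variances, $\delta=e^{-an/2}$ with $a>0$, and $k\ge3$, the results are as follows.

| Range | Rate of the best fixed allocation | Lower rate of our rule |
|---|---|---|
| $\gamma^*<a$ | $0$ | $0$; no rule has $u^{(n)}\to0$ |
| $a<\gamma^*<4a$ | $(\sqrt{\gamma^*}-\sqrt a)^2$ | strictly larger |
| $\gamma^*\ge4a$ | at least $a$ | at least $a$ |

The guarantee $\min\{a,(\sqrt{\gamma^*}-\sqrt a)^2\}$ cannot be raised at any value $\gamma^*>a$ by a rule that has $u^{(n)}\to0$ throughout $\{\gamma^*>a\}$.

For fixed $\delta$ we do not claim the rate $\gamma^*$. In that setting our proportions still converge almost surely to the exact, unsmoothed optimum, also with unknown variances. Unlike the rule of Futschik and Pflug, ours uses the value of $n$ from the start.

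**Remark 1** Several ingredients are borrowed. Letting stored batches determine the proportions in which they are themselves counted is the idea of delayed optimal tracking (Komiyama, Tsuchiya and Honda (2022)), where the allocation functions solve an abstract minimax problem. Minimal sample sizes of the order of the inverse squared gap occur in Audibert, Bubeck and Munos (2010). The pilot sample for the variances goes back to Stein (1945). The main new ingredient is an explicit allocation that satisfies the inequality of Theorem 2.

## 2 Asymptotically optimal sampling

For a nonnegative vector $\alpha$ put $\|x\|_\alpha^2=\sum_i\alpha_ix_i^2/\sigma_i^2$. Let $A_i=\{x\in\mathbf R^k:x_i\le x_j\text{ for all }j\}$ and

$$\gamma(\alpha,F)=\min_{i\ne i^*}\ \min_{x\in A_i}\|F-x\|_\alpha^2.\tag{5}$$

Let $\gamma^*(F)$ be the maximum over the standard simplex, $\alpha^*(F)$ the maximizer, and $T(F)=1/\gamma^*(F)$. Their properties are collected in Lemma 2. We write $\Phi$ for the standard normal distribution function.

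We first determine the benchmark.

**Lemma 1** *For all $n$ and $\delta\in(0,1)$,*

$$u_0^{(n)}(F)\ge\Phi\big(\Phi^{-1}(1-\delta)-\sqrt{n\gamma^*(F)}\big).\tag{6}$$

*If $\delta=e^{-an/2}$ with $a>0$, the rate of $u_0^{(n)}(F)$ is $(\sqrt{\gamma^*(F)}-\sqrt a)_+^2$.*

*Proof.* For a fixed allocation put $\alpha_i=m_i/n$. There are $j\ne i^*$ and $G\in A_j$ with $\|F-G\|_\alpha^2\le\gamma^*(F)$. By (2), $\mathbf P_G\{j\in\hat S\}\ge1-\delta$. The Neyman–Pearson lemma then bounds $\mathbf P_F\{j\in\hat S\}$ from below by the right side of (6).

Conversely, let $m_i/n\to\alpha_i^*(F)$ and let $\hat F$ be the vector of sample means. Retain $i$ if

$$\hat F_i-\hat F_j\le\Phi^{-1}\Big(1-\frac\delta{k-1}\Big)\sqrt{\sigma_i^2/m_i+\sigma_j^2/m_j}\quad\text{for all }j\ne i.$$

This Bonferroni set obeys (2). Taking $j=i^*$ and using Lemma 2 (i), we see that a point $i\ne i^*$ is retained with probability at most $\Phi\big(\sqrt n(\sqrt a-\sqrt{\gamma^*}+o(1))\big)$. □

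The next theorem limits what adaptive rules can do. Part (i) is the fixed-budget form of the bound of Garivier and Kaufmann (2016). In part (iii) a remote alternative is turned into the best one, a device also used by Carpentier and Locatelli (2016) and Goldberger (2026).

**Theorem 1** *Let the variances be known and $\delta=e^{-an/2}$ with $a>0$. For a sequence of procedures obeying (2), put $\bar\rho(F)=\limsup-\frac2n\log u^{(n)}(F)$. Let $M>a$.*

*(i) If $u^{(n)}(G)\to0$, then $\gamma^*(G)\ge a$.*

*(ii) $\inf\{\bar\rho(F):\gamma^*(F)=M\}\le(\sqrt M-\sqrt a)^2$.*

*(iii) If $k\ge3$ and $u^{(n)}(G)\to0$ whenever $\gamma^*(G)>a$, then $\inf\{\bar\rho(F):\gamma^*(F)=M\}\le a$.*

*Proof.* For every event $E$ and all $G,H\in\mathbf R^k$,

$$\sum_i\mathbf E_G[m_i]\frac{(G_i-H_i)^2}{2\sigma_i^2}\ge\mathbf P_G(E)\log\frac1{\mathbf P_H(E)}-\log2;\tag{7}$$

see Kaufmann, Cappé and Garivier (2016), Lemma 1.

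(i) Let $\omega$ be a limit point of $(\mathbf E_G[m_i]/n)_i$. Let $j$ be non-optimal for $G$, and apply (7) with $H\in A_j$ and $E=\{j\notin\hat S\}$. This gives $\|G-H\|_\omega^2\ge a$. Hence $\gamma^*(G)\ge\gamma(\omega,G)\ge a$.

(ii) Let $F=t\,(0,\sigma_1+\sigma_2,R,\dots,R)$ with $R$ large, and choose $t>0$ so that $\gamma^*(F)=M$. By Lemma 2 (iii), $t\to\sqrt M$ as $R\to\infty$. Replacing the first two coordinates of $F$ by $t\sigma_1$ gives a point $G\in A_2$.

Generate the $j$-th run as $F_1+\sigma_1Z_j$ if it is made at 1, as $F_2-\sigma_2Z_j$ if it is made at 2, and by independent randomization otherwise. Independent $Z_j\sim N(0,1)$ produce the model $F$, and $Z_j\sim N(t,1)$ produce $G$. The Neyman–Pearson lemma for $Z_1,\dots,Z_n$ yields

$$\mathbf P_F\{2\in\hat S\}\ge\Phi\big(\Phi^{-1}(1-\delta)-t\sqrt n\big).$$

Thus $\bar\rho(F)\le(t-\sqrt a)_+^2$. Let $R\to\infty$.

(iii) Fix $a'>a$ and let $G=(0,t,\dots,t,R)$. The value of $T$ for the first $k-1$ alternatives alone is $C/t^2$, with a constant $C>0$. For large $R$, define $t$ by

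$$aC/t^2=1-a'\sigma_k^2/R^2.$$

Then $t$ stays bounded, and for large $R$ Lemma 2 (iii) gives

$$aT(G)\le1-\frac{a'\sigma_k^2}{R^2}+\frac{a\sigma_k^2}{R^2-t^2}<1.$$

So $u^{(n)}(G)\to0$. By the proof of (i), every limit point $\omega$ has $\gamma(\omega,G)\ge a$. The numbers $V_i=a\sigma_i^2/\omega_i$, $i<k$, are then feasible in (19) for the first $k-1$ alternatives. Hence $\sum_{i<k}\omega_i\ge aC/t^2$, and $\omega_k\le a'\sigma_k^2/R^2$.

Now let $F=(0,t,\dots,t,-D)$ with $D>0$. By Lemma 2, $\gamma^*(F)$ is continuous in $D$, tends to $0$ as $D\to0$, and is at least $D^2/(2\sum_i\sigma_i^2)$. So $\gamma^*(F)=M$ for some $D$ that is bounded independently of $R$. Inequality (7) with $H=F$ and $E=\{1\in\hat S\}$ gives $\bar\rho(F)\le a'(1+D/R)^2$. Let $R\to\infty$ and then $a'\downarrow a$. □

By Lemma 1 and part (iii), for $k\ge3$ the additive term $\delta$ in (4) cannot be replaced by $\delta^{1+\varepsilon}$ for any $\varepsilon>0$.

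## 3 The approximate problem

Let $Q$ be a provisional estimate of $F$. If its two smallest coordinates nearly agree, $\alpha^*(Q)$ neglects all other alternatives. We therefore modify the optimality equations of Lemma 2 (i) by putting a cap on the variance of each competitor.

Number the alternatives so that $Q_1=\min_iQ_i$, breaking ties in a fixed way. For $i\ge2$ put

$$g_i=Q_i-Q_1,\qquad h_i=\sigma_i(\sigma_1+\sigma_i),\qquad f_i=g_i^2+\tfrac23h_i.$$

For $\alpha$ in the interior of the simplex write

$$v_i=\sigma_i^2/\alpha_i,\qquad s=v_1,\qquad\lambda_i=\sigma_i^2/v_i^2,\qquad\Lambda=\sum_{i\ge2}\lambda_i.$$

We call $\alpha$ *guarded* for $Q$ if there are $q,\tau\ge0$ with the following properties.

- **(G1)** $s=\max(\tau,\sigma_1/\sqrt\Lambda)$.
- **(G2)** $v_i\le f_i+\tau$ and $q(v_i+s)\le g_i^2$ for all $i\ge2$.
- **(G3)** Each $i\ge2$ is *capped*, meaning $v_i=f_i+\tau$, or *active*, meaning $\tau=0$ and $q(v_i+s)=g_i^2$. If both hold, either label may be assigned.

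Lemma 3 constructs a guarded allocation $\tilde\alpha(Q)$ for every $Q$ by solving at most two nested scalar equations. It equals $\alpha^*(Q)$ when $\gamma^*(Q)\ge1$.

The boundary $\partial A_b$ consists of the points of $A_b$ that have a second minimal coordinate. Under a guarded allocation, $Q$ cannot be close both to an easy problem and to such a tie.

**Theorem 2** *Let $\alpha$ be guarded for $Q$ and let $0<z\le1$. Suppose that $F$ has the unique minimizer $b$ and $\gamma^*(F)\ge(1+z)^2$. Then*

$$\|F-Q\|_\alpha^2+z\,\|G-Q\|_\alpha^2\ge z(1+z)\qquad\text{for all }G\in\partial A_b.\tag{8}$$

*Proof.* Put $y=1+z$. We show, for any $F$ with unique minimizer $b$, that a violation of (8) implies $y^2T(F)\ge1$. This proves the theorem when $\gamma^*(F)>y^2$. The case of equality follows by approaching $z$ from below.

Suppose that (8) fails. Put

$$e=F-Q,\qquad p=\|e\|_\alpha^2,\qquad p'=\|G-Q\|_\alpha^2,\qquad\Delta_i=F_i-F_b,$$

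$$I=S\setminus\{1,b\},\qquad r=\sum_{i\in I}e_i^2/v_i,\qquad D=(Q_1-F_b)_+.$$

Then $0<\Delta_i\le g_i+D+e_i$ for $i\in I$.

Since $G$ has two minimal coordinates, $G_j\le G_1$ for some $j\ge2$. If $b\ne1$ we may take $j=b$. Therefore

$$p'\ge\frac{g_j^2}{v_j+s}\ge q,\qquad p<z(y-p')\le z(y-q).\tag{9}$$

We shall use that $1+\frac32zy\le y^2$, $2zy\le y^2$ and $y/z\ge2$.

*Step 1: a bound for the gaps.* Suppose that a number $\bar s\ge s$ satisfies

$$D^2/\bar s+r\le z(y-q),\qquad\text{and }\bar s=s\text{ if }\tau=0.\tag{10}$$

Put

$$\theta=\max(\tau,\tfrac23s),\qquad\xi=\tfrac12\big(\bar s/\theta-\tfrac32\big)_+.$$

Note that $\xi=0$ if $\bar s=s$. Let $\beta_i=\theta-\tau$ for capped $i$ and $\beta_i=s$ for active $i$. Define

$$\pi_i=\lambda_i(v_i+\beta_i)=\alpha_i+\lambda_i\beta_i.$$

We have $0\le\beta_i\le s$. If some $\beta_i$ is positive, then $\tau<s$, so (G1) gives $\Lambda s=\alpha_1$ and $\sigma_j/v_j\le\sigma_1/s$ for all $j\ge2$. In every case it follows that

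$$\sum_{i\ge2}\pi_i\le1,\qquad\pi_iv_i\le h_i.\tag{11}$$

We claim that for $i\in I$

$$\lambda_i\Delta_i^2\le\pi_i\big((1+\xi)y^2-\tfrac32r\big)+\tfrac32\,e_i^2/v_i.\tag{12}$$

If $i$ is capped, then $v_i+\beta_i=g_i^2+\theta+\frac23h_i$. The Cauchy–Schwarz inequality gives

$$\lambda_i\Delta_i^2\le\pi_i\big(1+D^2/\theta+\tfrac32e_i^2/h_i\big).$$

By (10),

$$1+D^2/\theta\le1+(\tfrac32+2\xi)(zy-r)\le(1+\xi)y^2-\tfrac32r.$$

Together with (11) this proves (12).

If $i$ is active, then $\bar s=s$. Two applications of the Cauchy–Schwarz inequality give

$$\Delta_i^2\le y\Big(g_i^2+\frac{(D+e_i)^2}z\Big)\le y(v_i+s)\Big(q+\frac{D^2/s+e_i^2/v_i}z\Big).\tag{13}$$

By (10),

$$\lambda_i\Delta_i^2\le\pi_i\Big(y^2-\frac yz\big(r-e_i^2/v_i\big)\Big).$$

This implies (12), because $r\ge e_i^2/v_i$, $y/z>\frac32$ and $\pi_i\le1$.

Summing (12) and writing $\Pi=\sum_{i\in I}\pi_i\le1$, we obtain

$$\sum_{i\in I}\lambda_i\Delta_i^2\le(\Pi+\xi)y^2+\tfrac32(1-\Pi)r.\tag{14}$$

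*Step 2: the case $b=1$.* Here $D\le|e_1|$, so (10) holds with $\bar s=s$ and $\xi=0$. Since $\frac32r\le\frac32zy\le y^2$, (14) gives $\sum_{i\ge2}\lambda_i\Delta_i^2\le y^2$. By (G1), $\sigma_1\sqrt\Lambda\ge\alpha_1$. Inequality (20) with $\mu_i=\lambda_i/y^4$ now yields

$$y^2T(F)\ge2\sum_{i\ge2}\alpha_i+2\sigma_1\sqrt\Lambda-y^{-2}\sum_{i\ge2}\lambda_i\Delta_i^2\ge1.$$

*Step 3: the case $b\ne1$.* Put

$$U=\frac{s+\tau}2+\frac{h_b}3,\qquad\Omega=\frac{(\sigma_1+\sigma_b)^2}U.$$

By (G2), $s+v_b\le g_b^2+2U$. Since $e_1-e_b=\Delta_1+g_b$, we get from (9)

$$\frac{(\Delta_1+g_b)^2+zg_b^2}{g_b^2+2U}\le p-r+zp'<zy-r.$$

The numerator is at least $\Delta_1^2+yg_b^2$, and $zy-r\le y$. Hence $\Delta_1^2<2U(zy-r)\le U(y^2-2r)$, and

$$\frac{y^2(\sigma_1+\sigma_b)^2}{\Delta_1^2}\ge\Omega\Big(1+\frac{2r}{y^2}\Big).\tag{15}$$

If $\Omega\ge1$, then (21) with $j=1$ finishes the proof. So let $\Omega<1$. Then $h_b<U$, and therefore $U<\frac34(s+\tau)$. Take

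$$\bar s=\max(s,\tau+\tfrac23h_b),$$

which equals $s$ if $\tau=0$.

To verify (10) it suffices, by (9), to show $D^2/\bar s\le e_b^2/v_b$. We may assume $D>0$, so that $|e_b|=g_b+D$. With $g=g_b/\sqrt{\bar s}$ and $t=D/\sqrt{\bar s}$, (G2) and (9) give

$$\frac{(g+t)^2}{g^2+1}\le\frac{e_b^2}{v_b}\le p<2-p'\le2-\frac{g^2}{g^2+2}.$$

Thus $(g+t)^2<g^2+3$, and so $gt<2$. It follows that $t^2(g^2+1)\le t^2+2gt\le(g+t)^2$. This gives $t^2\le e_b^2/v_b$, as required.

Let $\beta=\sum_{i\in I}\lambda_i\beta_i$, so that $\Pi=1-\alpha_1-\alpha_b+\beta$. In (21) with $j=1$, use (15) and the inequality $y^2\sigma_i^2/\Delta_i^2\ge2\alpha_i-\lambda_i\Delta_i^2/y^2$, and then apply (14). The result is

$$y^2T(F)\ge1+(\Omega-\alpha_1-\alpha_b-\beta-\xi)+\big(2\Omega-\tfrac32(1-\Pi)\big)\frac r{y^2}.$$

The first bracket is nonnegative by Lemma 4. The second is then nonnegative too, because $1-\Pi\le\alpha_1+\alpha_b\le\Omega$. □

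## 4 Practical implementation

Inequality (8) needs an allocation that depends on the very estimate $Q$ which it weighs. We arrange this by sampling in blocks and counting each block gradually after it has been observed. Assume first that the variances are known, and put $\ell=\log(1/\delta)$.

**Algorithm:**

1. *Choose an integer $B$ with $k<B\le n$. Put $m_0=\lfloor n/B\rfloor$ and $N=m_0(B-k)$. Let $d^2$ be the upper $\delta$-quantile of $\chi_B^2$. Choose $\kappa\ge d^2/N$; the standard choice is $\kappa=d^2/N$.*
2. *Draw a block of $m_0$ runs at each $i$. Let $Q_i$ be its mean, and give the block the credit $w_i=1$.*
3. *Compute $\alpha=\tilde\alpha(Q/\sqrt\kappa)$ and $t=\min_iw_i/\alpha_i$. Let $l$ be the first index attaining the minimum. Replace $w$ by $w-t\alpha$.*
4. *Draw a new block at $l$. Replace $Q_l$ by the mean of this block alone, and set $w_l=1$. If fewer than $B$ blocks have been drawn, go to 3.*
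5. *Let $Y_j$ be the mean of the $j$-th block and $i_j$ its alternative. Define*
$$L(x)=m_0\sum_{j=1}^B(Y_j-x_{i_j})^2/\sigma_{i_j}^2.$$
*Report an alternative $\hat X$ with the smallest overall sample mean, and the set*
$$\hat S=\{\hat X\}\cup\Big\{i:\min_{x\in A_i}L(x)\le d^2\Big\}.$$

We have $L(x)=L(\hat F)+\sum_im_i(\hat F_i-x_i)^2/\sigma_i^2$. Step 5 therefore requires only the cone projections described by Futschik and Pflug (1996, Remark 3).

**Theorem 3** *Let the variances be known. For every $F$, the set $\hat S$ contains all minimizers of $F$ with probability at least $1-\delta$.*

*Let $F$ have a unique minimizer. If $\gamma^*=\gamma^*(F)>\kappa$ and $z=\min(1,\sqrt{\gamma^*/\kappa}-1)$, then*

$$\begin{aligned}\mathbf P\{\hat X\ne i^*\}&\le\mathbf P\{\chi_B^2\ge z\kappa N\},\\ \mathbf P\{\hat S\ne\{i^*\}\}&\le\mathbf P\big\{\chi_B^2\ge z\min\big(\kappa N,\ (1+z)\kappa N-d^2\big)\big\}.\end{aligned}\tag{16}$$

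*With the standard choice of $\kappa$, and for every value of $\gamma^*$,*

$$u^{(n)}(F)\le(k-1)\max\Big\{\delta,\ \exp\Big(-\tfrac12\big(\sqrt{N\gamma^*}-\sqrt{2\ell}-2\sqrt B\big)_+^2\Big)\Big\}.\tag{17}$$

*Proof.* Given the past, $\sqrt{m_0}(Y_j-F_{i_j})/\sigma_{i_j}$ is standard normal. Hence $L(F)$ has exactly the law $\chi_B^2$. On the event $L(F)\le d^2$ all minimizers belong to $\hat S$.

Let $Q^{(j)},\alpha^{(j)},t_j$ be the values in the $j$-th pass through step 3. No block is charged more than its unit credit, and at least $B-k$ blocks are charged in full. Therefore $B-k\le\sum_jt_j\le B$, and for every $x$

$$L(x)\ge m_0\sum_jt_j\,\|x-Q^{(j)}\|_{\alpha^{(j)}}^2.$$

Apply Theorem 2 to $F/\sqrt\kappa$, $G/\sqrt\kappa$ and each $Q^{(j)}/\sqrt\kappa$. On every sample path we obtain

$$L(F)+zL(G)\ge z(1+z)\kappa N\qquad\text{for all }G\in\partial A_{i^*}.\tag{18}$$

If $\hat X\ne i^*$, the segment from $F$ to $\hat F$ meets $\partial A_{i^*}$ in a point $G$. Since $L$ is convex and minimal at $\hat F$, we have $L(G)\le L(F)$. Then (18) gives $L(F)\ge z\kappa N$.

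If $\hat S\ne\{i^*\}$, then $\hat S$ contains some $i\ne i^*$, and $A_i$ contains a point $x$ with $L(x)\le\max(d^2,L(F))$. The segment from $F$ to $x$ gives a point $G\in\partial A_{i^*}$ obeying the same bound. By (18), either $L(F)\ge z\kappa N$ or $L(F)\ge z((1+z)\kappa N-d^2)$. This proves (16).

For $\kappa N=d^2$, the second bound in (16) equals $\mathbf P\{\chi_B\ge\min(d,\sqrt{N\gamma^*}-d)\}$. Gaussian concentration gives $\mathbf P\{\chi_B\ge\sqrt B+x\}\le e^{-x^2/2}$ for $x\ge0$, and in particular $d\le\sqrt B+\sqrt{2\ell}$. This yields (17) for $\gamma^*>\kappa$. For $\gamma^*\le\kappa$, the right side of (17) is $k-1$. □

If the variances are unknown, we first make $n_0=\lceil\sqrt{n(1+\ell)}\rceil$ runs at each alternative and compute the sample variances $\hat\sigma_i^2$. Let $c_-$ and $c_+$ be the lower and upper $\delta/(2k)$-quantiles of $\chi^2_{n_0-1}/(n_0-1)$. We then run the algorithm on fresh observations, with budget $n-kn_0$, error level $\delta/2$, and variances $\bar\sigma_i^2=\hat\sigma_i^2/c_-$. We call this the *pilot version*.

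We can now state the main result.

**Theorem 4** *Let $k$ be fixed, $n\to\infty$ and $\delta=\delta_n\in(0,1)$. Use the standard $\kappa$, with $B\to\infty$ and $B=o(n/\log n)$. Either let the variances be known, or let $\ell=o(n)$ and use the pilot version, which is then defined for all large $n$. Then (2) holds, and so do the following statements.*

*(i) If $B=o(\ell)$, there is a sequence $\varepsilon_n\to0$, not depending on $F$ or $\sigma$, such that*

$$u^{(n)}(F)\le\delta^{-\varepsilon_n}\big(u_0^{(n)}(F)+\delta\big)$$

*for all $F$ with a unique minimizer. Whenever $\delta\to0$, one may take $B=k+\lceil\sqrt{\min(n,\ell)}\rceil$.*

*(ii) If the variances are known and $\delta=e^{-an/2}$ with $a>0$, then*

$$\liminf-\tfrac2n\log u^{(n)}(F)\ge\min\big\{a,\ (\sqrt{\gamma^*(F)}-\sqrt a)_+^2\big\}.$$

*The inequality is strict if $k\ge3$ and $a<\gamma^*(F)<4a$.*

*(iii) If $\limsup2\ell/n<\gamma^*(F)$, in particular if $\delta$ is fixed, then $(m_i/n)_i\to\alpha^*(F)$ almost surely. This holds under any coupling of the experiments for different $n$.*

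*Proof.* We first treat known variances, where (2) is part of Theorem 3. Note that $N/n\to1$.

(i) Put $x=\sqrt{n\gamma^*/(2\ell)}$ and $\psi(x)=\min(1,(x-1)_+^2)$. By (17),

$$u^{(n)}\le(k-1)\,\delta^{\psi(x')},\qquad x'=x\sqrt{N/n}-\sqrt{2B/\ell}.$$

The function $\psi$ is nondecreasing, Lipschitz, and constant on $[2,\infty)$. Hence $\psi(x')\ge\psi(x)-o(1)$ uniformly in $x\ge0$.

On the other hand, $u_0^{(n)}+\delta\ge\delta^{\psi(x)+o(1)}$ uniformly. For $x\ge2$ this is trivial. For $x\le2$ it follows from (6) and the normal tail asymptotics, since $\ell\to\infty$. Finally, $k-1=\delta^{-o(1)}$.

(ii) The weak inequality follows from (17). Since $\Phi^{-1}(1-\delta)\le d\le\sqrt B+\sqrt{2\ell}$, we have $\kappa\to a$.

Let $k\ge3$ and $a<\gamma^*<4a$, and apply Lemma 5 to $F/\sqrt a$. It gives a number $z$ with $\sqrt{\gamma^*/a}-1<z\le1$ for which (18), and hence (16), holds for all large $n$. Thus $u^{(n)}\le(k-1)\mathbf P\{\chi_B\ge zd\}$. The lower rate is therefore at least $z^2a>(\sqrt{\gamma^*}-\sqrt a)^2$.

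(iii) We have $\limsup\kappa<\gamma^*(F)$. The probability that some block mean differs from its expectation by more than $\varepsilon$ is at most $2B\exp(-m_0\varepsilon^2/(2\max_i\sigma_i^2))$. This is summable in $n$, because $m_0/\log n\to\infty$.

By the Borel–Cantelli lemma, $\max_j|Q^{(j)}-F|\to0$ almost surely. Eventually, then, $\alpha^{(j)}=\alpha^*(Q^{(j)})$ for all $j$, and these vectors tend to $\alpha^*(F)$ uniformly in $j$. The number of blocks drawn at $i$ differs from $\sum_jt_j\alpha_i^{(j)}$ by at most one. Since $\sum_jt_j/B\to1$ and $m_0B/n\to1$, the claim follows.

Now consider the pilot version, and condition on the pilot sample. With probability at least $1-\delta/2$ we have $\bar\sigma_i\ge\sigma_i$ for all $i$. In that case $L(F)$ is bounded above by a $\chi^2_B$ variable. This proves (2).

With probability at least $1-\delta$ we have $\sigma_i^2\le\bar\sigma_i^2\le\sigma_i^2c_+/c_-$ for all $i$. The value of $\gamma^*$ computed from $\bar\sigma$ is then at least $\gamma^*c_-/c_+$. Since (18) holds pathwise, (17) remains valid with this value, with the reduced budget and error level, and with an additional term $(k-1)\delta$. Chernoff's bound gives $c_\pm\to1$, because $(1+\ell)/n_0\to0$. Also $n_0=o(n)$. The proof of (i) therefore carries over.

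For (iii), note that $\bar\sigma\to\sigma$ almost surely, since $n_0\ge\sqrt n$, and that $\alpha^*$ and $\gamma^*$ are jointly continuous in $(F,\sigma)$. □

**Remark 2** Let $\delta$ be fixed and the variances known. Keep $B$ as in Theorem 4, but use a constant $\kappa>0$. If $\gamma^*(F)>\kappa$, the proof of (iii) still gives convergence to $\alpha^*(F)$. At the same time, by (16), both $u^{(n)}$ and $\mathbf P\{\hat X\ne i^*\}$ have lower rate at least $\min(\kappa,\sqrt{\kappa\gamma^*}-\kappa)>0$. Both criteria of Futschik and Pflug then decay exponentially.

**Remark 3** The losses in (17) come from $k/B$ and $B/\ell$. Both are small only when $\log(1/\delta)$ is large compared with $k$. We have not studied the rule numerically.

## 5 Appendix: Properties of $\gamma^*$ and of guarded allocations

The equations in part (i) of the first lemma are due to Glynn and Juneja (2004).

**Lemma 2** *Let $F$ have the unique minimizer $b$, and put $\Delta_i=F_i-F_b$.*

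*(i) With $v_i=\sigma_i^2/\alpha_i$ we have $\gamma(\alpha,F)=\min_{i\ne b}\Delta_i^2/(v_i+v_b)$, and*

$$T(F)=\min\Big\{\sum_i\sigma_i^2/V_i:\ V>0,\ V_i+V_b\le\Delta_i^2\text{ for }i\ne b\Big\}.\tag{19}$$

*The minimizer $V$ and the allocation $\alpha^*$ are unique and continuous in $(F,\sigma)$. At $\alpha^*$,*

$$V=\gamma^*v,\qquad\Delta_i^2=\gamma^*(v_i+v_b)\ \ (i\ne b),\qquad\sigma_b^2/v_b^2=\sum_{i\ne b}\sigma_i^2/v_i^2.$$

*(ii) For all $\mu_i\ge0$ and all $j\ne b$,*

$$T(F)\ge\sum_{i\ne b}\big(2\sigma_i\sqrt{\mu_i}-\mu_i\Delta_i^2\big)+2\sigma_b\Big(\sum_{i\ne b}\mu_i\Big)^{1/2},\tag{20}$$

$$T(F)\ge\frac{(\sigma_j+\sigma_b)^2}{\Delta_j^2}+\sum_{i\ne j,b}\frac{\sigma_i^2}{\Delta_i^2}.\tag{21}$$

*The two sides of (20) differ by at least $\sum_{i\ne b}(\sigma_i/\sqrt{V_i}-\sqrt{\mu_iV_i})^2$. Inequality (21) is strict for $k\ge3$ and is an equality for $k=2$.*

*(iii) Let $\Delta_0=\min_{i\ne b}\Delta_i$. Then $T(F)\le2\sum_i\sigma_i^2/\Delta_0^2$. If $F'$ arises from $F$ by deleting a set $J$ of alternatives with $\Delta_i>\Delta_0$, then*

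$$T(F')\le T(F)\le T(F')+\sum_{i\in J}\frac{\sigma_i^2}{\Delta_i^2-\Delta_0^2}.$$

*Proof.* (i) The union of the cones $A_i$, $i\ne b$, equals the union of the half-spaces $\{x_i\le x_b\}$. This gives the formula for $\gamma$, and (19) follows by scaling. All constraints in (19) bind at the optimum. It remains to minimize

$$\sigma_b^2/V_b+\sum_{i\ne b}\sigma_i^2/(\Delta_i^2-V_b)$$

over $0<V_b<\Delta_0^2$. This function has a positive second derivative and tends to infinity at both ends. Its stationarity equation gives the remaining assertions.

(ii) Add the terms $\mu_i(V_i+V_b-\Delta_i^2)=0$ to $\sum_i\sigma_i^2/V_i$ and complete the squares. This gives (20) with its remainder. For (21), use $\sigma_j^2/V_j+\sigma_b^2/V_b\ge(\sigma_j+\sigma_b)^2/(V_j+V_b)$ and $V_i<\Delta_i^2$. For $k=2$, equality is attained with $V$ proportional to $\sigma$.

(iii) The vector with all $V_i=\Delta_0^2/2$ is feasible. A feasible vector for $F$ restricts to one for $F'$. A feasible vector for $F'$ has $V_b<\Delta_0^2$, so it extends by $V_i=\Delta_i^2-\Delta_0^2$, $i\in J$. □

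**Remark 4** At $\alpha^*$, the point of $\{x_i\le x_b\}$ nearest to $F$ has $x_i=x_b=F_b+V_b/\Delta_i<F_b+\Delta_0$, so it lies in $A_i$. All cones $A_i$, $i\ne b$, are therefore equally far from $F$, as Futschik and Pflug conjectured.

**Lemma 3** *There is a measurable map $Q\mapsto\tilde\alpha(Q)$ such that $\tilde\alpha(Q)$ is guarded for $Q$. It equals $\alpha^*(Q)$ if $Q$ has a unique minimizer and $\gamma^*(Q)\ge1$.*

*Proof.* In the last-named case, Lemma 2 (i) shows that $\alpha^*(Q)$ is guarded with $\tau=0$ and $q=\gamma^*(Q)$. Indeed, all $i\ge2$ are active and $v_i<g_i^2\le f_i$.

Otherwise put $v_i=f_i+\tau$ for $i\ge2$, define $s$ by (G1), and let $K(\tau)=\sum_{i\in S}\sigma_i^2/v_i$. This function is continuous and decreases strictly to $0$. If $K(0)\ge1$, solve $K(\tau)=1$ and take $q=0$.

Let $K(0)<1$. At $\tau=0$ we have $\sigma_1^2/s=\sigma_1\sqrt\Lambda\ge\sigma_1\sigma_i/f_i$. Thus $K(0)\ge h_i/f_i$, which forces $g_i>0$ for all $i\ge2$. Keep $\tau=0$. For $q>0$ put

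$$v_i=\min(f_i,\ g_i^2/q-s)\qquad(i\ge2),$$

where $s\in(0,\min_{i\ge2}g_i^2/q)$ solves $\sigma_1^2/s^2=\Lambda$.

The left side of this equation decreases strictly from infinity, and the right side is nondecreasing and tends to infinity. So the root is unique and continuous in $q$. The sum $\sum_{i\in S}\sigma_i^2/v_i$ equals $K(0)$ for small $q$, and it exceeds $\sigma_1^2q/\min_{i\ge2}g_i^2$. Take the smallest $q$ at which it equals $1$.

In each case $\alpha_i=\sigma_i^2/v_i$ satisfies (G1)–(G3). Unique and smallest roots of continuous equations depend measurably on the parameters $(Q,\sigma)$. □

**Lemma 4** *In Step 3 of the proof of Theorem 2, if $\Omega<1$, then $\Omega\ge\alpha_1+\alpha_b+\beta+\xi$.*

*Proof.* Recall that $h_b\le(\sigma_1+\sigma_b)^2<U<\frac34(s+\tau)\le\frac32s$. We first show

$$\alpha_1+\beta\le\frac{2\sigma_1^2}{s+\tau}.$$

If $\tau\ge\frac23s$, then $\beta=0$ and the claim follows from $\tau\le s$. If $\tau=0$, then $\beta\le\Lambda s=\alpha_1$. If $0<\tau<\frac23s$, all $i\ge2$ are capped and $\alpha_1+\beta\le\alpha_1(\frac53-\tau/s)$. The claim then follows from $(\frac53-x)(1+x)\le\frac{16}9$.

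Next, $\sigma_1^2h_b\le\sigma_1\sigma_bU\le\frac34\sigma_1\sigma_b(s+\tau)$. Hence

$$\frac{2\sigma_1^2}{s+\tau}=\frac{\sigma_1^2}U\Big(1+\frac{2h_b}{3(s+\tau)}\Big)\le\frac{\sigma_1^2+\frac12\sigma_1\sigma_b}U.$$

It remains to prove

$$\frac{\sigma_b^2+\frac32\sigma_1\sigma_b}U\ge\alpha_b+\xi.\tag{22}$$

From $s\le\frac32\theta$ and $\tau\le\theta$ we get

$$\xi\le\Big(\frac{h_b}{3\theta}-\frac14\Big)_+\le\frac{h_b^2}{9\theta^2}.$$

Suppose that $s=\sigma_1/\sqrt\Lambda$. Then $\alpha_b\le\sigma_1\sigma_b/s\le\frac32\sigma_1\sigma_b/U$. Moreover $h_b^2\le\sigma_b^2U$ and $U\le3\theta$, so $\xi\le\sigma_b^2/U$. This gives (22).

Otherwise $s=\tau=\theta>0$, and $b$ is capped. Put $x=h_b/s\le\frac32$. The left side of (22) is at least $h_b/U=x/(1+x/3)$, while $\alpha_b\le x/(1+2x/3)$. The difference of these two bounds is

$$\frac{x^2/3}{(1+x/3)(1+2x/3)}\ge\frac{x^2}9\ge\xi.\qquad\square$$

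**Lemma 5** *Let $k\ge3$, and let $F^0$ have the unique minimizer $b$, with $1<\gamma^*(F^0)<4$. There are $z\in(\sqrt{\gamma^*(F^0)}-1,\,1]$ and a neighbourhood of $F^0$ such that (8) holds for all $F$ in this neighbourhood, all $Q$, and all $\alpha$ guarded for $Q$.*

*Proof.* Otherwise there is a sequence of violations of (8) along which $F\to F^0$ and $y\downarrow\sqrt{\gamma^*(F^0)}$. Then $y^2T(F)\to1$. We use the notation of the proof of Theorem 2.

Step 3 shows that $y^2$ times the right side of (21) is at least $1$. That right side is continuous in $F$, and at $F^0$ it is strictly smaller than $T(F^0)$. Hence eventually the case of Step 2 occurs, that is, $b=1$.

By Step 2, the difference between the two sides of (20) tends to zero. Lemma 2 (ii) gives $\lambda_i/y^4\to\sigma_i^2/V_i^2$ for $i\ge2$, where $V$ belongs to $F^0$. Thus $\alpha\to\alpha^*(F^0)$.

Since $p<2$, $q<2$ and $\tau\le s$, we may pass to a subsequence along which $Q$, $q$ and $\tau$ converge and the labels in (G3) are constant. The limit is guarded and satisfies $p\le z(y-q)$ with $0<z<1$. Steps 1 and 2 therefore apply to it.

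In the limit, Lemma 2 (i) gives $\Delta_i^2=y^2(v_i+s)$ and $\Lambda s=\alpha_1$. Hence $\sum_{i\ge2}\lambda_i\Delta_i^2=y^2$, and equality must hold in (12) for every $i\ge2$.

For a capped index this is impossible, because $1+\frac32zy<y^2$ when $0<z<1$. So all $i\ge2$ are active. Since $y/z>\frac32$, equality requires $r=e_i^2/v_i$ for each of them. There are at least two such indices, so $r=0$.

With $e_i=0$, equality in the second inequality of (13) forces $D=0$. Equality in the first then forces $g_i=0$. This contradicts $0<\Delta_i\le g_i+D+e_i$. □
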